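# Sharp limits on the variance sensitivity of neurons with fading spike-dependent adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract:**
Some neurons remain sensitive to input variance after their firing rate has stopped depending on the input mean. We prove that this is impossible for a large class of models: those that have a refractory period, fire no later when their drive is increased, and are suppressed by past spikes in a way that fades with time. The adaptation may be nonlinear and have any number of time scales. For stationary Gaussian drive, all *f-I* curves of such a neuron approach the same plateau. If the noiseless curve has a regularly varying slope $\gamma$, noise of standard deviation $\sigma$ changes the rate at high means by at most $(1+o(1))\,\sigma\gamma\sqrt{2\log(1/\gamma)}$, and this bound is attained. Under a lower bound on the noise spectrum, a similar sharp inequality relates the local sensitivities to mean and variance. Two examples show that the plateaus can separate if adaptation depends on voltage or does not fade.

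**Introduction**

The firing rate of a neuron is a function $f(\mu,\sigma)$ of the mean and standard deviation of its input. Lundstrom et al. (2007) called a neuron a differentiator if this function is sensitive to $\sigma$ and insensitive to $\mu$. They found such behavior in the Hodgkin-Huxley model on one side of a plane in conductance space. Cortical neurons can also retain their sensitivity to $\sigma$ at high means (Higgs et al., 2006; Arsiero et al., 2007).

Which mechanism does such a measurement reveal? Lundstrom et al. suggested that diverging *f-I* curves point to adaptation driven by voltage and not by spikes. Later studies support this view through simulations and reduced models (Lundstrom et al., 2009), a mean-adaptation approximation (Ladenbauer et al., 2014), and fits to recordings (Mensi et al., 2016). Hong et al. (2008) expressed both derivatives of $f$ through spike-triggered statistics. None of these results excludes spike-dependent adaptation as a class. The failure of one model leaves open that another, with longer memory or a different nonlinearity, might succeed.

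Here we prove the suggestion for all neurons whose spike-dependent adaptation fades, in the sense defined below. We determine to leading order how much variance sensitivity these neurons can retain, and we show that the suggestion is false if fading is dropped.

Several ingredients have precedents. Ordering of spike times is familiar for one-dimensional integrate-and-fire models (Brette, 2004), and its combination with subadditivity is familiar in queueing theory (Baccelli and Foss, 1995). Our local estimate uses the idea of coordinate influences in Gaussian space (Keller et al., 2012). The extremal neuron borrows the leaky-bucket rule for regulating network traffic (Cruz, 1991).

**Neurons with fading spike-dependent adaptation**

The neuron receives a *drive* $x(t)$, which is right-continuous and locally bounded. Depending on the model, the drive is the injected current or that current after passive membrane filtering. Fix a refractory period $\Delta>0$.

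A *history* is a finite list of spike times $h=(t_0,\dots,t_n)$, with successive gaps of at least $\Delta$. Write $h\preceq h'$ if $h$ has no more spikes than $h'$ and, for every $k$, the $k$th most recent spike of $h$ is no later than that of $h'$. Thus $h$ is the less adapted history.

A *neuron* is a measurable rule, commuting with time shifts, that gives the next spike time $\Phi(h,x)\in[t_n+\Delta,\infty]$. It may also depend on stationary intrinsic noise that is independent of the drive. We say that it has *fading spike-dependent adaptation* if, for each realization of that noise, the following holds.

> **(F)** Let $h\preceq h'$, let $t'$ be the last spike of $h'$, and let $\Phi(h',x')<\infty$. If $x\ge x'$ on $[t'+\Delta,\Phi(h',x')]$, then $\Phi(h,x)\le\Phi(h',x')$.

In words, a neuron with an older history and a stronger present drive fires no later. The simplest example fires at the first time, outside its refractory period, at which

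$$x(t)\ \ge\ \theta+\sum_i\eta(t-t_i),\tag{1}$$

where $\eta\ge0$ is nonincreasing and right-continuous. Appendix A verifies (F) for this rule, for its version with escape noise, and for two families of adapting integrate-and-fire models.

Start the neuron with a spike at time $0$, and let $N_L[x]$ count its spikes in $(0,L]$. Unless stated otherwise, $\xi$ is a stationary Gaussian process with continuous paths, mean zero and variance one. The firing rate is

$$f(\mu,\sigma)=\lim_{L\to\infty}L^{-1}\,\mathbb E\,N_L[\mu+\sigma\xi]\ \in[0,1/\Delta].$$

We show below that the limit exists. We write $\varphi$ and $Q$ for the standard normal density and upper tail.

We will use Gaussian concentration (Boucheron et al., 2013, Chapter 5) in the following form. Let $M$ be the maximum absolute value of a continuous centered Gaussian process on a compact interval, with variance at most one. Then $M$ has a finite mean, and

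$$\mathbb E\,e^{\lambda(M-\mathbb EM)}\le e^{\lambda^2/2}.\tag{2}$$

In particular, as $u\to\infty$,

$$R(u):=\Delta^{-1}\,\mathbb P\Big(\max_{[0,\Delta]}\xi>u\Big)=e^{-u^2/2+O(u)}.\tag{3}$$

**The slope of the *f-I* curve limits sensitivity to variance**

The first result compares any two curves of the same neuron.

**Theorem 1.** *For every neuron satisfying (F), $f$ is nondecreasing in $\mu$. For all $\mu$ and all $\sigma,\sigma',u\ge0$,*

$$f(\mu,\sigma)\le f\big(\mu+u|\sigma-\sigma'|,\ \sigma'\big)+R(u).\tag{4}$$

*Consequently, $\lim_{\mu\to\infty}f(\mu,\sigma)$ does not depend on $\sigma$. Over any interval of means of length $W$, the average of $|f(\mu,\sigma)-f(\mu,0)|$ is at most $2\sigma u/(W\Delta)+R(u)$.*

A neuron of this class whose rate is zero for every constant drive therefore has rate zero for every Gaussian drive as well.

The next result gives the largest possible gap between the curves at high means. A positive function $\gamma$ is *regularly varying* if $\gamma(\lambda\mu)/\gamma(\mu)\to\lambda^\beta$ as $\mu\to\infty$, for some $\beta$ and every $\lambda>0$. Power laws are the main examples.

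**Theorem 2.** *Let $f_0$ be a bounded nondecreasing function whose derivative $\gamma=f_0'(\mu)$ is continuous, positive and regularly varying for large $\mu$.*

*(a) Every neuron that satisfies (F) and has $f(\cdot,0)=f_0$ obeys, for each $\sigma>0$,*

$$\limsup_{\mu\to\infty}\frac{|f(\mu,\sigma)-f_0(\mu)|}{\sigma\gamma\sqrt{2\log(1/\gamma)}}\le1.$$

*(b) Suppose also that $f_0$ is continuous, $\inf f_0>0$ and $\sup f_0<1/\Delta$. Then there is a neuron satisfying (F), with $f(\cdot,0)=f_0$, for which*

$$\lim_{\mu\to\infty}\frac{f(\mu,\sigma)-f_0(\mu)}{\sigma\gamma\sqrt{2\log(1/\gamma)}}=1.$$

*The same neuron works for every $\sigma>0$ and every $\xi$ whose covariance tends to zero at long lags.*

These results still allow a neuron to be a differentiator at a single operating point. To address that case, define the dimensionless sensitivities

$$y=\Delta\sigma\,\frac{\partial f}{\partial\mu},\qquad z=\Delta\sigma\left|\frac{\partial f}{\partial\sigma}\right|.$$

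**Theorem 3.** *Let the neuron satisfy (F). In both cases below, $f$ is locally Lipschitz on $\sigma>0$. The inequalities hold wherever $f$ is differentiable, hence almost everywhere, and their right sides are read as zero when $y=0$.*

*(a) Suppose $\xi$ has a spectral density $S(\omega)\ge c_0(1+\omega^2)^{-k}$ for some $c_0>0$ and integer $k$. For every $\epsilon>0$ there is $y_\epsilon>0$, independent of the neuron, $\mu$ and $\sigma$, such that*

$$z\le(1+\epsilon)\,y\sqrt{2\log(1/y)}\qquad\text{whenever }y\le y_\epsilon.\tag{5}$$

*For every such $\xi$, the constant $2$ is the smallest possible.*

*(b) Suppose instead that $\xi$ takes independent standard normal values on the intervals $[j\Delta,(j+1)\Delta)$. Then $0\le y\le(2\pi)^{-1/2}$ and*

$$z\le y\sqrt{\log\frac1{2\pi y^2}}.\tag{6}$$

*A neuron with a constant threshold gives equality at every operating point.*

The spectral condition holds for exponentially filtered white noise, with or without further filtering by a passive single compartment.

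**Deriving the bounds**

Changing the drive briefly can move every later spike. The following lemma shows that the effect on the total count is nevertheless bounded.

**Lemma.** *Under (F), $N_L[x']-N_L[x]$ is at most the largest number of points, mutually at least $\Delta$ apart, in the set $A=\{t\in[0,L]:x'(t)>x(t)\}$.*

*Proof.* Let $t_n$ and $t_n'$ be the spikes evoked by $x$ and $x'$. Among the first $N_L[x']$ interspike intervals of the second train, call an interval exceptional if $[t_n'+\Delta,t'_{n+1}]$ meets $A$. Let $m(n)$ count the nonexceptional intervals among the first $n$. We claim that

$$(t_0,\dots,t_{m(n)})\preceq(t_0',\dots,t_n').$$

This holds for $n=0$. On a nonexceptional interval, (F) gives $t_{m(n)+1}\le t'_{n+1}$, and we append a spike to both histories. On an exceptional interval we append a spike only to the right-hand history, which also preserves the order. This proves the claim.

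At $n=N_L[x']$, the claim gives $N_L[x]\ge m(n)$. Choose one point of $A\cap[t_n'+\Delta,t'_{n+1}]$ for each exceptional interval. These points are at least $\Delta$ apart. ∎

The same induction proves that the rate exists. The one-spike history $(L)$ precedes any history ending after time $L$. Hence $N_{L+L'}\le N_L+1+\widetilde N_{L'}$, where $\widetilde N$ counts the spikes of the neuron restarted at $L$. For any stationary drive, $1+\mathbb EN_L$ is therefore subadditive, and Fekete's lemma applies. In Theorem 3(b) we use multiples of $\Delta$.

*Proof of Theorem 1.* Monotonicity is the case of the lemma in which $A$ is empty. For (4), take $x'=\mu+\sigma\xi$ and $x=\mu+u|\sigma-\sigma'|+\sigma'\xi$. Then $A$ lies in $\{\xi>u\}$ or in $\{-\xi>u\}$, according to the sign of $\sigma-\sigma'$. Each interval $[j\Delta,(j+1)\Delta)$ contains at most one of the separated points, and meets $A$ with probability at most $\Delta R(u)$. This proves (4).

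With $f_0=f(\cdot,0)$, two applications of (4) give

$$f_0(\mu-\sigma u)-R(u)\le f(\mu,\sigma)\le f_0(\mu+\sigma u)+R(u).\tag{7}$$

Letting $\mu\to\infty$ and then $u\to\infty$ identifies the plateaus. The bound on the average follows because the integral of $f_0(\mu+\sigma u)-f_0(\mu-\sigma u)$ over all $\mu$ is at most $2\sigma u/\Delta$. ∎

*Proof of Theorem 2(a).* Put $\Lambda=\sqrt{2\log(1/\gamma)}$. Since $\gamma$ is integrable at infinity, its index satisfies $\beta\le-1$. Thus $\Lambda$ is of order $\sqrt{\log\mu}$. The convergence in the definition of regular variation is locally uniform in $\lambda$, so

$$f_0(\mu+v\Lambda)-f_0(\mu)=(v+o(1))\,\gamma\Lambda\tag{8}$$

for each fixed $v$. Take $u=(1+\epsilon)\Lambda$ in (7). By (3), $R(u)=o(\gamma)$, and $\epsilon>0$ is arbitrary. ∎

The error in (4) does not vanish as $\sigma'\to\sigma$, so Theorem 3 needs a finer argument. We split off from the noise a sum of short independent pulses, each of which can affect the count by at most one.

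*Proof of Theorem 3(a).*

*Step 1: splitting the noise.* Choose a smooth $b\ge0$ that vanishes outside $(-\Delta/2,\Delta/2)$ and whose translates $b_j(t)=b(t-j\Delta/2)$ sum to one. Fix $L$, and keep the $2L/\Delta+O(1)$ translates whose supports meet $[0,L]$.

By the spectral representation, there are centered Gaussian variables $U_j$ in the closed linear span of $\xi$ with $\mathbb E[U_j\xi(t)]=b_j(t)$. For real coefficients $c_j$,

$$\operatorname{Var}\sum c_jU_j=\frac1{2\pi}\int\frac{|\sum c_j\hat b_j(\omega)|^2}{S(\omega)}\,d\omega\le C\Big\|\sum c_jb_j\Big\|_{H^k}^2\le C'\sum c_j^2.$$

The last step uses the bounded overlap of the supports, so $C'$ does not depend on $L$.

Let $\Gamma$ be the covariance matrix of $U$, and fix $a>0$ with $a^2C'\le1$. Using an independent standard normal vector $Z'$, set

$$Z=aU+(\mathrm{Id}-a^2\Gamma)^{1/2}Z',\qquad \zeta=\xi-a\sum Z_jb_j.$$

The $Z_j$ are independent standard normal variables, and $\mathbb E[Z_j\xi(t)]=ab_j(t)$. It follows that $\zeta$ is independent of $Z$ and has variance at most one. Let $M_j$ be the maximum of $|\zeta|$ on the support of $b_j$. By Jensen's inequality, $\mathbb EM_j\le m:=\mathbb E\max_{[0,\Delta]}|\xi|$.

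*Step 2: changing one pulse at a time.* Let $\sigma,\sigma'>0$ and $u\in\mathbb R$. Define

$$A_j(s)=saZ_j+|s-\sigma|(M_j-u).$$

On $[0,L]$ we have

$$\mu+\sigma\xi=\mu+\sigma\zeta+\sum A_j(\sigma)b_j,$$

$$\mu-u|\sigma'-\sigma|+\sigma'\xi\le\mu+\sigma\zeta+\sum A_j(\sigma')b_j.$$

Condition on $\zeta$ and the intrinsic noise, and regard the spike count as a function of the coefficients of the $b_j$. By the lemma, it is nondecreasing in each coefficient and varies by at most one as that coefficient ranges over $\mathbb R$. In any one coefficient it is therefore a constant plus the indicator of an upper half-line, possibly empty.

The coefficients are conditionally independent. Replacing $A_j(\sigma)$ by $A_j(\sigma')$, one index at a time, raises the expected count at step $j$ by at most

$$\sup_t\big[\mathbb P(A_j(\sigma')>t\mid\zeta)-\mathbb P(A_j(\sigma)>t\mid\zeta)\big].\tag{9}$$

Put $v=(M_j-u)/a$ and $g(v)=\sup_w\varphi(w)(v+w)$. Along $s=\sigma\pm r$, the conditional probability that $A_j(s)>t$ is $Q(w)$, where $w=(t/a-rv)/s$. Its derivative in $r$ is

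$$\varphi(w)(v\pm w)/s\le g(v)/s.$$

Thus (9) is at most $g(v)|\log(\sigma'/\sigma)|$. Summing over $j$, averaging, and letting $L\to\infty$ gives

$$f(\mu-u|\sigma'-\sigma|,\sigma')-f(\mu,\sigma)\le\frac{G(u)}\Delta\left|\log\frac{\sigma'}\sigma\right|,\tag{10}$$

where $G(u)=2\sup_{L,j}\mathbb E\,g((M_j-u)/a)$. This quantity is finite because $g(v)\le1+|v|$, and it does not depend on the neuron.

Raising $\mu$ by $\delta>0$ adds $\delta$ to every coefficient. The same replacement argument gives

$$0\le f(\mu+\delta,\sigma)-f(\mu,\sigma)\le\frac{2\varphi(0)\,\delta}{a\sigma\Delta}.\tag{11}$$

Together with (10) at $u=0$, this proves that $f$ is locally Lipschitz. At a point of differentiability, let $\sigma'\to\sigma$ from either side in (10). We obtain

$$z\le uy+G(u)\qquad\text{for every }u.\tag{12}$$

*Step 3: choosing $u$.* If $a\lambda\ge1$, then

$$g(v)\le\sup_w\varphi(w)e^{a\lambda(v+w)}\le e^{a\lambda v+a^2\lambda^2/2}.$$

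Apply (2) with $\lambda=(u-m)/(1+a^2)$. For large $u$,

$$G(u)\le2\exp\left(-\frac{(u-m)^2}{2(1+a^2)}\right).$$

For small $y>0$, take $u=m+\sqrt{2(1+a^2)\log(1/y)}$. Then (12) gives $z\le(u+2)y$. Since $a$ can be arbitrarily small, (5) follows. If $y=0$, let $u\to\infty$.

*Step 4: sharpness.* Suppose that a threshold neuron's threshold never exceeds $\bar\theta$ outside its refractory period. Whenever $x(j\Delta)\ge\bar\theta$ with $j\ge1$, it must have a spike in $((j-1)\Delta,j\Delta]$. For a stationary drive, therefore,

$$f\ge\Delta^{-1}\,\mathbb P(x(0)\ge\bar\theta).\tag{13}$$

With a constant threshold $\theta$, the rate is a function $r(v)$ of $v=(\theta-\mu)/\sigma$. Hence $y=-\Delta r'(v)$ and $z=|v|y$. The function $r$ is Lipschitz by (11), and it tends to zero at infinity by (4). By (13),

$$\int_v^\infty y=\Delta r(v)\ge\int_v^\infty\varphi.$$

There are thus arbitrarily large $v$ at which $y\ge\varphi(v)$. Along these values $y\to0$, because $vy=z\le G(0)$. Also $z=vy\ge y\sqrt{\log(1/(2\pi y^2))}$. The constant in (5) cannot be lowered. ∎

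*Proof of Theorem 3(b).* Repeat Step 2 with $b_j$ the indicator of $[j\Delta,(j+1)\Delta)$, $a=1$ and $\zeta=0$. There are half as many pulses, so $y\le\varphi(0)$ and $z\le uy+g(-u)$.

If $y=\varphi(w)$ with $w>0$, choose $u=w-1/w$. The supremum defining $g(-u)$ is then attained at $w$. Hence $z\le w\varphi(w)$, which is (6). The two end values of $y$ follow by letting $w\to0$ or $w\to\infty$ in this choice of $u$.

A constant threshold has $f=Q(v)/\Delta$, so $y=\varphi(v)$ and $z=|v|\varphi(v)$. This gives equality. ∎

**A neuron that attains the bound at high means**

In the sharpness argument above, the neuron is nearly silent. Theorem 2(b) requires a neuron that fires steadily while its rate is controlled by rare peaks of the drive. We let it fire slightly early at a peak and retain the time gained.

*Proof of Theorem 2(b).* Put $T=1/f_0$, $T_{\max}=\sup T$ and $c=\inf T-\Delta>0$. After the history $(t_0,\dots,t_n)$, the neuron fires at the first $t\ge t_n+\Delta$ such that

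$$t\ge\min\Big\{t_n+T(x(t)),\ \ \max_{0\le i\le n}\big[t_i+(n+1-i)T(x(t))\big]-c\Big\}.\tag{14}$$

The right side is nonincreasing in $x(t)$ and nondecreasing in the history, so (F) holds. Under a constant drive $\mu$, induction gives $t_n=nT(\mu)-c$ for $n\ge1$. The noiseless curve is therefore $f_0$. By part (a), only a lower bound on the noisy rate is needed.

*Step 1: measuring lateness.* Fix $\sigma>0$ and $0<a<1/2$. With $\Lambda=\sqrt{2\log(1/\gamma)}$ as before, set

$$u=\Lambda\sqrt{1-2a},\qquad K=\lfloor\gamma^{a-1}\rfloor,\qquad T_*=T(\mu+\sigma u).$$

Let $d_n=t_n-nT_*$ be the lateness of spike $n$ relative to a clock of period $T_*$, and let $D_n=\max_{i\le n}d_i$. The two alternatives in (14) give two facts.

(i) $t_{n+1}-t_n\le T\big(\min_{[t_n,t_n+T_{\max}]}x\big)$.

(ii) If $t\ge(n+1)T_*+D_n-c$ and $\xi(t)\ge u$, then $t_{n+1}\le t$.

In (ii), the refractory period has ended because $t-t_n\ge T_*-c\ge\Delta$.

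Divide time into blocks $B_j=(jKT_*,(j+1)KT_*]$. For large $\mu$, each block is longer than $T_{\max}$. Define

$$Y_j=\Big(1+\frac{2KT_*}\Delta\Big)\Big[T\Big(\inf_{B_{j-2}\cup\dots\cup B_{j+1}}x\Big)-T_*\Big]_+.$$

By (i), the positive increments of $d$ at spikes in $B_{j-1}\cup B_j$ sum to at most $Y_j$. In particular, $D$ rises by at most $Y_j$ in $B_j$.

By (3) and a union bound, $\xi$ falls below $-3\Lambda$ in these four blocks with probability $O(\gamma^2)$. Off that event, the bracket in $Y_j$ is $O(\gamma\Lambda)$ by (8). On that event it is at most $T_{\max}$. Thus

$$(\mathbb EY_j^2)^{1/2}=O(K\gamma\Lambda),\qquad K\gamma\Lambda\to0.\tag{15}$$

*Step 2: peaks occur at every phase.* Place $\lceil2T_{\max}/c\rceil$ equally spaced phases on the circle $\mathbb R/T_*\mathbb Z$. Their spacing is at most $c/2$, and each phase occurs $K$ times in a block. Let $E_j$ be the event that, for some phase, $\xi<u$ at all of its occurrences in $B_j$.

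Choose $\rho>0$ with $(1-\rho)(1-a)>1-2a$. Because the covariance tends to zero, there is a fixed $r$ such that keeping every $r$th occurrence of a phase makes all correlations at most $\rho$. Slepian's inequality states that raising the correlations of standard Gaussian variables raises the probability that all of them lie below a given level (Adler and Taylor, 2007, Section 2.2). A given phase therefore fails with probability at most

$$\mathbb P\Big(\sqrt\rho\,Z_0+\sqrt{1-\rho}\max_{1\le i\le K/r}Z_i<u\Big),$$

where the $Z_i$ are independent standard normal variables. The maximum divided by $\Lambda$ tends in probability to $\sqrt{1-a}$. Hence $\mathbb P(E_j)\to0$.

*Step 3: peaks prevent new records of lateness.* We claim that, for $j\ge1$, $D$ can rise in $B_j$ only if $Y_j\ge c/2$ or $E_{j-1}$ occurs.

Suppose that $Y_j<c/2$ and that a spike $t_q\in B_j$ sets a new record. Let $t_p$ be the last spike at or before the start of $B_{j-1}$. Then

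$$d_n>d_q-c/2\quad\text{and}\quad D_n\le d_q\qquad(p\le n\le q).\tag{16}$$

If $E_{j-1}$ does not occur, some $t\in B_{j-1}$ has $\xi(t)\ge u$ and the form

$$t=(n+1)T_*+d_q-e,\qquad n\in\mathbb Z,\quad c/2\le e\le c.$$

From $t>t_p$ and (16) we get $n\ge p$. From $t<t_q$ and $c<T_*$ we get $n+1\le q$. Fact (ii) now gives $d_{n+1}\le d_q-c/2$, contradicting (16). This proves the claim.

*Step 4: the rate.* By the claim and (15), the expected rise of $D$ in each block after the first is at most

$$\frac2c\,\mathbb EY_j^2+(\mathbb EY_j^2)^{1/2}\,\mathbb P(E_{j-1})^{1/2}=o(K\gamma\Lambda).$$

This is uniform in $j$ by stationarity. For $n=N_L$ we have $L\le nT_*+D_n+T_{\max}$. Taking expectations and letting $L\to\infty$ gives $T_*f(\mu,\sigma)\ge1-o(\gamma\Lambda)$. By (8),

$$f(\mu,\sigma)\ge f_0(\mu)+\big(\sqrt{1-2a}-o(1)\big)\,\sigma\gamma\Lambda.$$

The neuron does not depend on $a$, so we may let $a\to0$. ∎

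**Slow sodium inactivation**

Voltage-dependent adaptation violates (F), since an earlier depolarization can delay firing without having caused a spike. One such variable is enough to separate the plateaus.

Let $V=\mu+\sigma\xi$ be the subthreshold voltage, which we do not reset, and let the covariance of $\xi$ tend to zero. Let the sodium availability $s$ be the stationary solution of

$$\tau\frac{ds}{dt}=\frac1{1+e^{(V-V_h)/k}}-s,\qquad \tau,k>0.$$

Following the threshold equation of Platkiewicz and Brette (2010), inactivation raises the threshold by $-k\log s$. Here we take the slope factors of activation and inactivation to be equal. The neuron then obeys (1) with $x=V+k\log s$. We assume that $\eta$ is also bounded and integrable.

**Proposition 4.** *In this model, suppose $\theta\ge V_h$. Then $f(\mu,0)=0$ for every $\mu$. For each $\sigma>0$, $f(\mu,\sigma)$ is nondecreasing in $\mu$ and has a positive limit. That limit tends to $1/\Delta$ as $\sigma\to\infty$.*

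*Proof.* Solving for $s$ gives

$$x(t)=k\log\int_0^\infty\frac{e^{\sigma\xi(t)/k}}{e^{-\mu/k}+e^{(\sigma\xi(t-r)-V_h)/k}}\;e^{-r/\tau}\,\frac{dr}\tau.$$

If $\sigma=0$, then $x<V_h\le\theta$ and no spike is evoked. In general $x(t)$ increases with $\mu$, so the rate is nondecreasing by the lemma. As $\mu\to\infty$, $x(0)$ increases to

$$X=V_h+k\log\int_0^\infty e^{\sigma(\xi(0)-\xi(-r))/k}\,e^{-r/\tau}\,\frac{dr}\tau.$$

Outside the refractory period the threshold is at most $\bar\theta=\theta+\sum_{j\ge1}\eta(j\Delta)<\infty$. By (13), the limiting rate is at least $\mathbb P(X>\bar\theta)/\Delta$.

Jensen's inequality bounds $X$ below by

$$V_h+\sigma\Big(\xi(0)-\int_0^\infty\xi(-r)\,e^{-r/\tau}\,\frac{dr}\tau\Big).$$

This is a nondegenerate Gaussian variable, so the probability is positive. Finally, the Slepian estimate above, applied to $-\xi$, shows that the past of $\xi$ is almost surely unbounded below. Thus $\xi(-r)<\xi(0)$ on some interval of $r$, and $X\to\infty$ almost surely as $\sigma\to\infty$. ∎

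In the threshold equation, lowering the sodium conductance raises $\theta$. The condition $\theta\ge V_h$ thus plays the role of the low-sodium side of the boundary found by Lundstrom et al. (2007).

**Discussion**

Within the class (F), variance sensitivity is controlled by mean sensitivity. Strong adaptation can flatten the *f-I* curve, but it removes the response to variance at the same time, up to a factor that grows like the square root of a logarithm. Theorems 2 and 3 identify this factor and its constant. Noise may still increase the gain over a limited range, as Higgs et al. (2006) observed.

Inequality (4) can be tested without fitting a model. It involves two measured rates, the refractory period and the statistics of the drive. A violation excludes every neuron that satisfies (F) for that drive. It does not by itself prove voltage dependence, because spike-dependent suppression that returns after a delay can also separate the plateaus (Appendix B).

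The results also bear on the relation between *f-I* curves and white noise analysis, which Lundstrom et al. left open. In the identities of Hong et al. (2008), $\partial f/\partial\mu$ is proportional to the area of the spike-triggered average. Where these identities and Theorem 3 both apply, zero area forces zero sensitivity to variance. For these neurons, a perfectly differentiating filter excludes differentiation in the sense of the *f-I* curves.

The Hodgkin-Huxley equations have voltage-dependent recovery and are not covered by (F). Integrate-and-fire models whose voltage can fall below a fixed reset are covered only in part (Appendix A). Whether the full inequalities extend to them remains open.

**Appendix A: Models that satisfy (F)**

*Moving thresholds.* Let the neuron fire at the first nonrefractory time with $x(t)\ge\Theta(t,h)$. Assume that $\Theta$ is right-continuous in $t$, invariant under joint time shifts, and nondecreasing in $h$. At $t=\Phi(h',x')$, the hypotheses of (F) give

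$$x(t)\ge x'(t)\ge\Theta(t,h')\ge\Theta(t,h).$$

This time is also nonrefractory for $h$, so (F) holds. Examples include (1) with sums of decaying exponentials with positive weights (Kobayashi et al., 2009), power-law kernels, and continuous increasing functions of several such sums.

*Escape noise.* Let the firing intensity be $\lambda(x(t)-\Theta(t,h))$, with $\lambda\ge0$ continuous and nondecreasing and $\Theta$ bounded below. Take a unit Poisson process on $\mathbb R\times[0,\infty)$ as the intrinsic noise. The neuron fires at the first nonrefractory point $(t,w)$ with $w\le\lambda(x(t)-\Theta(t,h))$. The same chain of inequalities proves (F).

*Leaky integration with reset by subtraction.* Let

$$\tau_m\,dV/dt=-V+I-\sum_i\kappa(t-t_i),$$

with a fixed threshold. Each spike lowers $V$ by $q$ and prevents firing for a time $\Delta$, during which integration continues. This is (1), where $x$ is the filtered current and

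$$\eta(t)=qe^{-t/\tau_m}+\int_0^te^{-(t-r)/\tau_m}\kappa(r)\,\frac{dr}{\tau_m}.$$

If $\kappa\ge0$ is nonincreasing and $\kappa(0)\le q$, then $\eta\ge\kappa$. Hence $\tau_m\eta'=\kappa-\eta\le0$, as required. The filter preserves the mean of $I$ and does not increase its standard deviation.

*Nonlinear integration with reset to a barrier.* At the end of the refractory period, start $V$ at $V_r$ and let

$$dV/dt=F(V,t,h)+x(t),$$

with a reflecting barrier at $V_r$, as in Fusi and Mattia (1999). A spike occurs when $V$ reaches a locally bounded threshold $\Theta(t,h)>V_r$ of the kind above. Let $F$ be continuous in $t$, locally Lipschitz in $V$, invariant under joint time shifts, and nonincreasing in $h$. This allows exponential spike initiation, fading outward currents, and fading conductances that reverse at or below $V_r$.

When the neuron with history $h'$ leaves its refractory period, the neuron with history $h$ has either fired already or has $V\ge V_r$. The comparison principle for scalar equations keeps it ahead from then on. This proves (F).

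Without the barrier, the argument still works whenever the trajectory for $(h,x)$ stays at or above $V_r$. The lemma uses (F) only along the response to $x$. Thus the upper bound in (7) remains valid, with the noisy rate defined as an upper limit, whenever the response to the constant drive $\mu+\sigma u$ never falls below reset.

**Appendix B: Adaptation that does not fade**

**Proposition 5.** *There are a nonmonotone kernel $\eta$ with values in $[0,\infty]$ and a continuous stationary Gaussian noise for which the neuron (1) satisfies*

$$\lim_{\mu\to\infty}f(\mu,\sigma)=\frac{2+p}{11+3p},\qquad p=Q\Big(\frac1{\sigma\sqrt2}\Big),$$

*with $p=0$ at $\sigma=0$. This limit is strictly increasing in $\sigma$.*

*Proof.* Take $\Delta=1$, $\theta=0$ and $\xi(t)=B(t)-B(t-1)$, where $B$ is Brownian motion. Define

$$\eta(1+r)=\log(1/r),\qquad\eta(4+r)=1+\log(1/r)\qquad(0<r\le0.1).$$

Let $\eta=0$ on $[2.9,3]\cup[10,\infty)$, and let $\eta=\infty$ elsewhere. This kernel is lower semicontinuous, so first firing times are attained.

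No two spikes can be separated by a lag in $(4.1,10)$. Spikes therefore form clusters of duration at most $4.1$, separated by gaps of at least $10$. Each cluster starts at a stopping time of $B$, and the ensuing cycle depends only on later increments. The cycles are thus independent and identically distributed.

Consider a cluster starting at time $0$, and let $\mu\to\infty$. Almost surely, for large $\mu$, its second spike occurs at $1+r_1$, where $\log(1/r_1)=x(1)+o(1)$. A third spike can occur only at a time $4+r$ with

$$0<r\le r_1,\qquad x(4+r)\ge1+\log(1/r).$$

Up to an event of probability zero, in the limit this happens exactly when $x(4)-x(1)>1$. That event has probability $p$.

The limiting cycle therefore has three spikes and length $14$ with probability $p$, and two spikes and length $11$ otherwise. The additional wait for $x\ge0$ after the gap is dominated by a geometric variable and tends to zero. The renewal-reward theorem gives the formula. ∎

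In this example, the first interspike interval stores an earlier value of the drive, and the delayed suppression compares it with a later value.
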